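# Stabilization zone of the non-staggered discretization for 2D Stokes flow in rectilinear polygons

Claude

*Autonomous unpublished manuscript*

**Abstract**

The central difference discretization of two-dimensional (2D) Stokes flow on a non-staggered grid is commonly stabilized by adding the term $-ch^2\Delta_h p$ to the continuity equation. We determine the parameters $c$ for which this scheme is asymptotically as stable as the differential problem. The domain $\Omega$ is a rectilinear Lipschitz polygon made of equal square cells, possibly nonconvex and with holes. The unknowns lie at the cell centers, and the no-slip walls are imposed by reflection. For every fixed $c>0$, the smallest positive eigenvalue of the discrete pressure Schur complement is proved to converge to $\min\{4c,\beta^2\}$ as $h\to0$, where $\beta$ is the inf-sup constant of $\Omega$. Thus the stabilization zone is exactly $c\ge\beta^2/4$, and $c\ge\frac18-\frac1{4\pi}$ suffices for all such domains. The proof rests on explicit grid inequalities at convex and re-entrant corners. In a rectangle, the limiting condition number is minimal exactly for $\beta^2/4\le c\le1/8$, and the convergence factor of the distributive iteration with exact block solves tends to $1-\beta^2$ for every $c>0$.

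## 1. Introduction

Non-staggered grids are convenient for multigrid computations of the 2D Stokes flow

$$\begin{cases}-\Delta\vec u+\nabla p=\vec f&\text{in }\Omega,\\ \nabla\cdot\vec u=0&\text{in }\Omega,\\ \vec u=0&\text{on }\partial\Omega,\end{cases}\tag{1}$$

because the velocity $\vec u$ and the pressure $p$ are stored at the same points. Central differences on such grids do not control checkerboard pressures. The usual remedy is an artificial term $-ch^2\Delta_hp$ in the continuity equation [1,2], and the resulting system can be smoothed by distributive relaxation [1,3].

The choice of $c$ has mostly been studied by Fourier analysis without boundaries. Zhu and Zhang [4] ask for the stabilization zone of $c$. They approach the question through the smoothing factor of a two-color distributive relaxation on the infinite grid, and single out the range $c>1/27$, which contains the customary values $1/16$ and $1/8$. For stabilized bilinear elements, Fourier analysis is used to choose the parameter in [5] and to analyze multigrid in [6]. On bounded domains, stability is proved by an argument going back to Verfürth [7], and for collocated finite volume schemes this is done in [8]. That argument gives a positive stability constant for each $c>0$, but does not give its value.

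The benchmark for this value is the inf-sup constant $\beta=\beta(\Omega)$ of (1). Its square is the bottom of the spectrum of the pressure Schur complement on functions of zero mean. Each corner contributes an interval of essential spectrum [9], and Liu [10] recently proved that regular polygons have no spectrum below this interval. Discrete inf-sup constants need not converge to $\beta$, even for stable finite elements [11]. Convergence is proved in [11] when the velocity is resolved increasingly finely relative to the pressure. Special methods for computing $\beta$ are given in [12,13]. To our knowledge, the limit of the discrete constant has not been determined for a stabilized equal-order scheme in a domain with walls and corners.

In this paper, we ask for which $c$ the non-staggered scheme recovers the inf-sup constant of (1). Let $\beta_h(c)^2$ be the smallest positive eigenvalue of its pressure Schur complement. For the cell-centered scheme of Section 2 in a rectilinear Lipschitz polygon, Theorem 7 gives

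$$\lim_{h\to0}\beta_h(c)^2=\min\{4c,\ \beta^2\}\qquad\text{for every }c>0,\tag{2}$$

together with the limit of every eigenvalue of fixed index. The number $4c$ comes from pressures that alternate between neighboring columns. The main work is to exclude worse grid-scale modes attached to walls and corners, which the infinite grid cannot detect. This is done in Section 3. In Section 4 we derive (2), and for rectangles we obtain the limits of the condition number and of the convergence factor of the block distributive iteration.

Several tools are borrowed. The description of the $H^{-1}$ norm of a gradient by divergence-free tensor fields is also the basis of Gallistl's method [12]. Bjørstad [14] treats a clamped boundary as a perturbation of a separable difference problem, as we do at a convex corner. A Schur test is used for the continuous inf-sup constant in [10]. Localization by a quadratic partition of unity is standard in spectral theory.

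## 2. Discrete Stokes flow and inf-sup constants

*2.1 Discrete Stokes flow with walls*

Throughout, $\Omega$ is a bounded connected Lipschitz domain whose closure is a union of squares of the lattice $h_0\mathbb Z^2$. It is divided into square cells of side $h=h_0/n$, $n\in\mathbb N$. All unknowns lie at the cell centers. They are identified with piecewise constant functions, with the $L^2$ product $(\cdot,\cdot)$ and norm $\|\cdot\|$. The stabilized operator is

$$L_h=\begin{pmatrix}-\Delta_h&0&\partial_x^h\\0&-\Delta_h&\partial_y^h\\ \partial_x^h&\partial_y^h&-ch^2\Delta_h\end{pmatrix}=:\begin{pmatrix}A_h&B_h\\-B_h^*&4cN_h\end{pmatrix},\tag{3}$$

where $\Delta_h$ is the five-point Laplacian and $\partial_x^h,\partial_y^h$ are central differences. When a stencil crosses a boundary edge of a cell, the missing values are $-\vec u$ and $+p$ of that cell. Up to the scaling of the parameter, this is the uniform-grid form of the scheme in [8].

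Give each edge $e$ the normal $n_e=(1,0)^T$ or $(0,1)^T$. Let $\bar z_e$ be the mean of the two values of $z$ beside $e$, and let $[z]_e$ be their difference in the direction $n_e$. The reflected values are used at the boundary. An *edge field* $\tau$ assigns a vector $\tau_e\in\mathbb R^2$ to each edge. For a cell $K$ with edges $E,W,N,S$ and a union of cells $D$, put

$$(\operatorname{Div}_h\tau)_K=\frac{\tau_E-\tau_W+\tau_N-\tau_S}{h},\qquad \|\tau\|_D^2=\frac{h^2}2\sum_{K\subset D}\sum_{e\subset\partial K}|\tau_e|^2.\tag{4}$$

Define the edge fields $(\nabla_h\vec u)_e=[\vec u]_e/h$ and $(M_hp)_e=\bar p_en_e$. Then

$$(\operatorname{Div}_h\tau,\vec u)=-(\tau,\nabla_h\vec u),\qquad A_h=-\operatorname{Div}_h\nabla_h,\qquad B_h=\operatorname{Div}_hM_h,\tag{5}$$

$$(N_hp,p)=\frac{h^2}4\sum_e[p]_e^2,\qquad \|M_hp\|^2+(N_hp,p)=2\|p\|^2.\tag{6}$$

For an $\mathbb R^2$-valued function $\psi$ on the vertices, let $\operatorname{Curl}_h\psi$ be its difference quotient along each edge, taken upwards on vertical edges and leftwards on horizontal edges. Then $\operatorname{Div}_h\operatorname{Curl}_h=0$. On a simply connected union of cells, every edge field with zero divergence has this form.

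*2.2 Pressure Schur complement*

Eliminating the velocity from (3) gives

$$S_h=S_h(c)=B_h^*A_h^{-1}B_h+4cN_h.$$

Its eigenvalues are denoted by $0=\lambda_0^h<\lambda_1^h\le\lambda_2^h\le\cdots$, and $\beta_h(c)^2=\lambda_1^h$. The continuous counterpart is $S=\operatorname{div}\Delta^{-1}\nabla$ on $L^2(\Omega)$, where $\Delta$ carries the Dirichlet condition.

Let $P_h$ be the orthogonal projector onto $Z_h=\ker\operatorname{Div}_h$. Let $P$ be the orthogonal projector onto the space $Z$ of $L^2$ matrix fields with divergence-free rows, and put $Mp=pI$. The orthogonal complements of $Z_h$ and $Z$ consist of the fields $\nabla_h\vec u$ and of the gradients of $H_0^1(\Omega)^2$, respectively. Hence

$$S_h=M_h^*(I-P_h)M_h+4cN_h,\qquad S=M^*(I-P)M.\tag{7}$$

The min-max values of $S$ are

$$\lambda_k=\inf_{\dim V=k+1}\ \max_{0\ne p\in V}\frac{(Sp,p)}{\|p\|^2},$$

so that $\lambda_0=0$ and $\lambda_1=\beta^2>0$. By [9, Theorem 3.3], the essential spectrum of $S$ in a polygon consists of the point $1$ and, for each corner of angle $\omega$, the interval with endpoints $\frac12\pm\frac{\sin\omega}{2\omega}$. Since $\Omega$ has a right angle,

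$$\lambda_k\le\lambda_*:=\frac12-\frac1\pi\qquad\text{for all }k.\tag{8}$$

On the infinite grid, with $s_i=\sin^2(\theta_i/2)$, the Fourier symbol of $S_h(c)$ is

$$\tilde S_c=\frac{s_1(1-s_1)+s_2(1-s_2)}{s_1+s_2}+4c(s_1+s_2).\tag{9}$$

From $\tilde S_0=1-s_1-s_2+2s_1s_2/(s_1+s_2)$ we obtain

$$1-s_1-s_2\le(1-s_1)(1-s_2)\le\tilde S_0\le1-\tfrac12(s_1+s_2),\tag{10}$$

$$\min\{1,4c\}\le\tilde S_c\le\max\{1,8c\}.\tag{11}$$

Both bounds in (11) are sharp. The infinite grid therefore suggests that stability improves until $c=1/4$.

## 3. Fourier estimates at walls and corners

In this section $h=1$, the index $h$ is dropped, and the domain is a half-plane, a quadrant, or the union of three quadrants. All pressures and edge fields have finite support. The aim is to bound

$$J(p):=\|p\|^2-(Np,p)\tag{12}$$

by $\|\tau\|^2$ whenever $\operatorname{Div}\tau=Bp$. For $\vec g=\operatorname{Div}\tau$, formula (5) gives

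$$\|\tau\|^2\ge\sup_{\vec w\in\ell^2}\big[2(\vec g,\vec w)-(A\vec w,\vec w)\big]=:(A^{-1}\vec g,\vec g).\tag{13}$$

In a half-plane or a quadrant, the right side is evaluated by diagonalizing $A$.

We begin in one dimension. Let $T$ be the stencil $[-1\ \ 2\ \ {-1}]$ on the points $j+\frac12$, $j\ge0$, with odd reflection at $0$. Let $\langle\cdot\rangle$ denote the mean over $\theta\in(0,\pi)$. For $0<s<1$ put

$$t=\sin^2\frac\theta2,\qquad \eta=\frac s{s+t},\qquad r=\sqrt{\frac s{1+s}}.$$

**Proposition 1** Let $q=(q_{j+1/2})_{j\ge0}$ be a finitely supported complex sequence. Let $\bar q_0$ be arbitrary, and put $\bar q_j=\frac12(q_{j-1/2}+q_{j+1/2})$ for $j\ge1$. Define

$$d_{j+1/2}=\bar q_{j+1}-\bar q_j,\qquad f(\theta)=\sqrt2\Big(\frac{\bar q_0}2+\sum_{j\ge1}\bar q_j\cos j\theta\Big).$$

Then

$$4s\big((4s+T)^{-1}q,q\big)=\frac1{1+s}\Big[\langle\eta|f|^2\rangle-\frac{|\langle\eta f\rangle|^2}r+s\|q\|^2\Big],\tag{14}$$

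$$\big((4s+T)^{-1}d,d\big)=\langle(1-\eta)|f|^2\rangle,\tag{15}$$

$$\frac{\langle\eta^2\rangle}{r(1+s)}=\frac{1-r^4}2.\tag{16}$$

Proof. With $z=(1-r)/(1+r)$, the Poisson kernel gives $\eta=r\sum_{j\in\mathbb Z}z^{|j|}e^{ij\theta}$. Hence $\langle\eta^2\rangle=r(1+r^2)/2$, and (16) follows from $1/(1+s)=1-r^2$.

The sine transform $\check q=\sqrt2\sum_j q_{j+1/2}\sin(j+\frac12)\theta$ is unitary and turns $T$ into multiplication by $4t$. Summation by parts gives $\check d=-2\sin(\theta/2)f$, which proves (15).

Next, $g:=\sqrt2\sum_{j\ge1}\bar q_j\sin j\theta$ equals $\cos(\theta/2)\check q$. Since $(1+s)\eta=(1-t)\eta+s$, the left side of (14) is

$$\langle\eta|\check q|^2\rangle=\frac{\langle\eta|g|^2\rangle+s\|q\|^2}{1+s}.$$

Finally, the addition formula for the cosine and $\langle\eta\cos(j+k)\theta\rangle=rz^{j+k}$ give

$$\langle\eta|f|^2\rangle-\langle\eta|g|^2\rangle=2r\Big|\frac{\bar q_0}2+\sum_{j\ge1}\bar q_jz^j\Big|^2=\frac{|\langle\eta f\rangle|^2}r.$$

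This proves (14). □

In the following half-plane estimate the boundary values of the pressure are arbitrary. This will allow us to cut a domain along a grid line.

**Theorem 2** Let $p$ be a pressure on $H=\{y>0\}$, and prescribe arbitrary finitely supported values $\bar p_e$ on the edges of $\partial H$. Let $p^\circ(i,j)$ be the mean of $\bar p_e$ over the two horizontal edges at the vertex $(i,j)$. If $\operatorname{Div}\tau=\operatorname{Div}(\bar p_en_e)$ in every cell of $H$, then

$$\|\tau\|_H^2\ge\frac12\sum_{i\in\mathbb Z,\ j\ge1}p^\circ(i,j)^2+\frac3{14}\sum_{i\in\mathbb Z}p^\circ(i,0)^2.\tag{17}$$

Proof. Take the Fourier transform in $x$, with frequency $\theta_1$ and $s=\sin^2(\theta_1/2)$. Let $q$ be the transform of $p$, and $\bar q_0$ that of the boundary values. The two components of $\operatorname{Div}\tau$ become $i\sin\theta_1\,q$ and $d$. By (13), $\|\tau\|_H^2$ is at least the mean over $\theta_1$ of

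$$Y=4s(1-s)\big((4s+T)^{-1}q,q\big)+\big((4s+T)^{-1}d,d\big).$$

The transform of $p^\circ(\cdot,j)$ has modulus $y_j=\sqrt{1-s}\,|\bar q_j|$. For $F=\sqrt{1-s}\,f$ we have

$$|\langle F\rangle|^2=\tfrac12y_0^2,\qquad \langle|F|^2\rangle-|\langle F\rangle|^2=\sum_{j\ge1}y_j^2\le(1-s)\|q\|^2.$$

Insert (14) and (15) into $Y$, and use $|\langle\eta F\rangle|^2\le\langle\eta^2\rangle\langle|F|^2\rangle$ together with (16). The result is

$$Y\ge\tfrac12\langle|F|^2\rangle+r^2\big[\langle m|F|^2\rangle-|\langle F\rangle|^2\big],\tag{18}$$

where $m=\alpha+\mu(1-\eta)$, $\alpha=r^2/2$ and $\mu=2/(1-s)$. We have

$$\frac1m\le\frac1\mu+\frac s{\alpha s+\mu t},\qquad \Big\langle\frac1{\varepsilon+t}\Big\rangle=\frac1{\sqrt{\varepsilon(1+\varepsilon)}}\le\frac1{\sqrt\varepsilon}\quad(\varepsilon>0).$$

Consequently,

$$\langle1/m\rangle\le\frac{1-s}2+\sqrt{1-s^2}\le\frac{3-s}2.$$

By the Cauchy–Schwarz inequality, $\langle m|F|^2\rangle\ge\frac2{3-s}|\langle F\rangle|^2$. The last term of (18) is therefore at least

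$$-\frac{s(1-s)}{(1+s)(3-s)}|\langle F\rangle|^2\ge-\frac1{14}|\langle F\rangle|^2,$$

because $13s^2-12s+3>0$. Thus $Y\ge\frac12\sum_{j\ge1}y_j^2+\frac3{14}y_0^2$, and Parseval's identity gives (17). □

In the quadrant $\{x>0,\ y>0\}$ we use the unitary cosine transform

$$\hat p=2\sum p(x,y)\cos\theta_1x\,\cos\theta_2y.$$

For functions of both frequencies, $\langle\cdot\rangle$ is the mean over $(0,\pi)^2$, and $\langle\cdot\rangle_2$ is the mean over $\theta_2$ alone. Put $E(p)=\langle\tilde S_0\hat p^2\rangle$.

**Theorem 3** If $\operatorname{Div}\tau=Bp$ in the quadrant, then

$$\|\tau\|^2\ge\lambda_*E(p)\ge\lambda_*J(p).\tag{19}$$

Proof. Put $F=\cos(\theta_1/2)\cos(\theta_2/2)\hat p$. Since $J(p)=\langle(1-s_1-s_2)\hat p^2\rangle$, (10) gives

$$J(p)\le\langle F^2\rangle\le E(p).\tag{20}$$

Let $q$ be the cosine transform of $p$ in $x$. The sine transform in $x$ of $\partial_x^hp$ is $-\sin\theta_1\,q$. Apply (14) with $s=s_1$ and $\bar q_0=q_{1/2}$. In this case $f=\cos(\theta_2/2)\hat p$, and

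$$\langle\eta f^2\rangle_2+s_1\|q\|^2=(1+s_1)\langle\eta\hat p^2\rangle_2.$$

The second component is treated symmetrically. Adding the two contributions to (13), we obtain

$$\|\tau\|^2\ge E(p)-\langle(W_1F)^2\rangle-\langle(W_2F)^2\rangle,\tag{21}$$

where

$$(W_1F)(\theta_1)=\gamma(s_1)\Big\langle\frac F{s_1+s_2}\Big\rangle_2,\qquad \gamma(s)^2=\frac{s^2}{r(1+s)}=\frac{s^{3/2}}{\sqrt{1+s}},$$

and $W_2$ is defined with the indices exchanged.

By (20) and (21), it suffices to show that $W=(W_1,W_2)$ satisfies $\|W\|^2\le\frac12+\frac1\pi$. Its adjoint is

$$W^*(\xi_1,\xi_2)=\frac{X_1+X_2}{s_1+s_2},\qquad X_i=\gamma(s_i)\xi_i(\theta_i).$$

By (16), $\langle X_i^2/(s_1+s_2)^2\rangle\le\frac12\langle\xi_i^2\rangle$. For the mixed term we use the weight $\phi(s)=\sqrt s\,(1-s/2)$ and the inequality

$$2|X_1X_2|\le X_1^2\frac{\phi(s_2)}{\phi(s_1)}+X_2^2\frac{\phi(s_1)}{\phi(s_2)}.$$

The substitution $w=\cos(\theta/2)$ gives

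$$\Big\langle\frac{\phi(t)}{(s+t)^2}\Big\rangle=\frac1\pi\int_0^1\frac{(1+w^2)\,dw}{(1+s-w^2)^2}\le\frac2{\pi(2+s)}\int_0^1\frac{(1+s+w^2)\,dw}{(1+s-w^2)^2}=\frac2{\pi s(2+s)},$$

since the last integrand is the derivative of $w/(1+s-w^2)$. Therefore

$$\frac{\gamma(s)^2}{\phi(s)}\Big\langle\frac{\phi(t)}{(s+t)^2}\Big\rangle\le\frac1{\pi\sqrt{1+s}\,(1-s^2/4)}\le\frac1\pi,$$

where we used $(1+s)(1-s^2/4)^2\ge(1+s)(1-s^2/2)\ge1$ on $[0,1]$. The mixed term is thus at most $\frac1\pi(\langle\xi_1^2\rangle+\langle\xi_2^2\rangle)$, and the theorem follows. □

A re-entrant corner does not allow separation of variables. We cover it by two half-planes and estimate the defect at the corner separately.

**Theorem 4** Let $D=H_1\cup H_2$, where $H_1=\{y>0\}$ and $H_2=\{x>0\}$. If $\operatorname{Div}\tau=Bp$ in $D$, then

$$\|\tau\|_D^2\ge\frac2{11}J(p).\tag{22}$$

Proof. Name the values of $p$ near the origin according to their positions,

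$$\begin{matrix}l^+&a^+&b^+\\ l&a&b\\ &&a'\end{matrix}$$

with $a$ at $(-\frac12,\frac12)$, $b$ at $(\frac12,\frac12)$ and $a'$ at $(\frac12,-\frac12)$. At each vertex other than the origin, let $p^\circ$ be the mean of $p$ over the adjacent cells of $D$. At interior vertices, put $p^\times=\frac14(p_{NE}+p_{SW}-p_{NW}-p_{SE})$.

Write $J$ as a sum over the vertices,

$$J(p)=\sum_\nu J_\nu,\qquad J_\nu=\frac14\sum_{K\ni\nu}p_K^2-\frac18\sum_{e\ni\nu}[p]_e^2.$$

Direct calculation gives

$$J_\nu=\begin{cases}(p^\circ)^2-(p^\times)^2&\text{at interior vertices},\\ \frac12(p^\circ)^2&\text{at wall vertices other than the origin},\\ \frac18(a^2+a'^2)+\frac14b(a+a')&\text{at the origin}.\end{cases}\tag{23}$$

Let $Q$ and $Q'$ be the second and fourth quadrants. By (4),

$$\tfrac{11}2\|\tau\|_D^2=\tfrac{11}4\big(\|\tau\|_{H_1}^2+\|\tau\|_{H_2}^2+\|\tau\|_Q^2+\|\tau\|_{Q'}^2\big).\tag{24}$$

Apply Theorem 2 in $H_1$ and $H_2$, with the edge values $\bar p_e$ inherited from $D$. The vertex values in (17) agree with the present $p^\circ$ except at the origin, where they are $\frac14(2a+b+a')$ and $\frac14(2a'+b+a)$.

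Now subtract (23). Each $(p^\times)^2$ has the coefficient $1$. The coefficient of $(p^\circ)^2$ is $\frac5{56}$ on the walls, $\frac38$ inside $Q$ and $Q'$, $\frac{27}{28}$ on the positive half-axes, and $\frac74$ inside the first quadrant. Dropping nonnegative terms, we obtain

$$\tfrac{11}2\|\tau\|_D^2-J(p)\ge R+R'+R_0,\tag{25}$$

where

$$R=\tfrac{11}4\|\tau\|_Q^2+\tfrac5{56}p^\circ(-1,0)^2+\tfrac38p^\circ(-1,1)^2+\tfrac{27}{28}p^\circ(0,1)^2+p^\times(0,1)^2,$$

$R'$ is the mirror image of $R$ in the line $x=y$, and $R_0$ is the contribution of the origin.

Put $a=m+\delta$ and $a'=m-\delta$. Since $\frac{11}4\cdot\frac3{14}\ge\frac12$,

$$R_0\ge\frac{(3m+b)^2+\delta^2}{16}-\frac{m^2+\delta^2}4-\frac{bm}2=\frac{4m^2+(m-b)^2-3\delta^2}{16}.$$

With $\zeta=(a+b)/2$ and $\zeta'=(a'+b)/2$ we have $\delta=\zeta-\zeta'$, so

$$R_0\ge-\tfrac38(\zeta^2+\zeta'^2).\tag{26}$$

It remains to prove $R\ge\frac38\zeta^2$. Let $\vec w$ equal $(3,-4)^T$ in the cell of $a$, $(0,-1)^T$ in the cell of $l$, and zero elsewhere. With odd reflection at $\partial Q$, its energy is

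$$\|\nabla\vec w\|_Q^2=6\cdot9+(6\cdot16+5-8)=147.$$

Hence the number

$$X:=(\operatorname{Div}\tau,\vec w)=(Bp,\vec w)=\tfrac32(b-l)-2(a^+-a)-\tfrac12(l^+-l)$$

satisfies $X^2\le147\|\tau\|_Q^2$, by (5) applied in $Q$. Comparing coefficients shows that

$$6\zeta=X+p^\circ(-1,0)+2p^\circ(-1,1)+3p^\circ(0,1)-3p^\times(0,1).$$

The Cauchy–Schwarz inequality now gives

$$36\zeta^2\le\Big(\frac{588}{11}+\frac{56}5+\frac{32}3+\frac{28}3+9\Big)R\le96R.$$

Thus $R\ge\frac38\zeta^2$, and by symmetry $R'\ge\frac38\zeta'^2$. Together with (25) and (26), this proves (22). □

The inequality $\pi<22/7$ is equivalent to $\lambda_*<2/11$. Consequently, at both types of corner,

$$\operatorname{Div}_h\tau=B_hp\quad\Longrightarrow\quad\|\tau\|^2\ge\lambda J(p)\qquad(0\le\lambda\le\lambda_*).\tag{27}$$

This is trivial when $J(p)<0$, and otherwise follows from Theorems 3 and 4. Both sides scale with $h^2$, so (27) holds for every $h$.

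## 4. Stabilization zone for Stokes flow

*4.1 Localization*

We return to the bounded domain $\Omega$. An edge field is identified with a matrix field as follows. The first column equals $\tau_e$ on the half-cells adjacent to each vertical edge $e$, and the second column is defined likewise from the horizontal edges. By (4), this is an isometry into $L^2(\Omega)^{2\times2}$, and we regard $P_h$ as the orthogonal projector of that space onto $Z_h$. The operators $M_h$, $N_h$ and $S_h$ are extended to $L^2(\Omega)$ by composition with the cell averaging $\Pi_h$. They are uniformly bounded by (6) and (7).

**Proposition 5** For fixed $c$, $S_h\to S$ strongly as $h\to0$. If $q_h\rightharpoonup0$ in $L^2(\Omega)$, then $P_hM_hq_h\rightharpoonup0$.

Proof. The operators $M_h$ and $M_h^*$ are local averages, and $(N_hp,p)=O(h^2)$ for smooth $p$. By density, $M_h\to M$, $M_h^*\to M^*$ and $N_h\to0$ strongly.

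For $\vec w\in C_c^\infty(\Omega)^2$, the field $\nabla_h\Pi_h\vec w$ is orthogonal to $Z_h$ and converges to $\nabla\vec w$. Hence $P_h\to0$ strongly on $Z^\perp$.

If $\Sigma\in Z$ is smooth on $\overline\Omega$, the edge means of $\Sigma n_e$ form an element of $Z_h$ that converges to $\Sigma$. Such fields are dense in $Z$. To see this, choose a point $\vec x_j$ in each hole, and subtract from each row a combination of the fields $\nabla\log|\vec x-\vec x_j|$ that removes its flux through every boundary component. The remainder is the curl of an $H^1$ function [15, Theorem I.3.1], and smooth functions are dense in $H^1(\Omega)$.

Thus $P_h\to P$ strongly, and (7) gives the first claim. The second follows from $(P_hM_hq_h,\Phi)=(q_h,M_h^*P_h\Phi)$. □

**Proposition 6** Let $\Lambda=\min\{4c,\lambda_*\}$. If the grid functions $q_h$ tend weakly to zero along a sequence $h\to0$, then

$$\liminf_{h\to0}\big[(S_hq_h,q_h)-\Lambda\|q_h\|^2\big]\ge0.\tag{28}$$

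Proof. For each point $\nu\in h_0\mathbb Z^2\cap\overline\Omega$, let $V_\nu$ be the open square of side $2h_0$ centered at $\nu$. Since $\Omega$ is Lipschitz, $U_\nu=\Omega\cap V_\nu$ is a rectangle or an L-shaped domain. There is a lattice quadrant or three-quadrant domain $D_\nu$ with $D_\nu\cap V_\nu=U_\nu$, and a quadrant can be taken unless $\nu$ is a re-entrant corner. Fix $\chi_\nu\in C_c^\infty(V_\nu)$ with $\sum_\nu\chi_\nu^2=1$ on $\overline\Omega$.

Put $\sigma_h=P_hM_hq_h$ and $\tau_h=M_hq_h-\sigma_h$. On $U_\nu$ write $\sigma_h=\operatorname{Curl}_h\psi_h$, interpolate $\psi_h$ bilinearly, and normalize it to have zero mean. The curl of this interpolant is bounded in $L^2$ and has the same cell means as $\sigma_h$. It therefore tends weakly to zero by Proposition 5. The Poincaré inequality and Rellich's theorem give $\|\psi_h\|_{L^2(U_\nu)}\to0$. On bilinear functions, this norm is uniformly equivalent to the discrete $L^2$ norm of the vertex values.

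For small $h$, define on $D_\nu$, with extension by zero,

$$q^\nu=\chi_\nu q_h,\qquad \tau^\nu=M_hq^\nu-\operatorname{Curl}_h(\chi_\nu\psi_h).$$

Here $\chi_\nu$ is evaluated at the cell centers and at the vertices, respectively. Then $\operatorname{Div}_h\tau^\nu=B_hq^\nu$ in $D_\nu$. With $\chi_\nu$ evaluated at the edge midpoints, the product rule gives

$$\|\tau^\nu-\chi_\nu\tau_h\|\le C\big(h\|q_h\|+\|\psi_h\|_{L^2(U_\nu)}\big)\to0.$$

For neighboring cell centers $\vec x,\vec x'$ we also have

$$\sum_\nu\chi_\nu(\vec x)\chi_\nu(\vec x')=1-\frac12\sum_\nu\big(\chi_\nu(\vec x)-\chi_\nu(\vec x')\big)^2=1+O(h^2).\tag{29}$$

It follows that

$$\sum_\nu\|\tau^\nu\|^2=\|\tau_h\|^2+o(1),\qquad \sum_\nu J(q^\nu)=J(q_h)+o(1).\tag{30}$$

By (27), $\|\tau_h\|^2\ge\Lambda J(q_h)-o(1)$. Using (7) and (12), we conclude that

$$(S_hq_h,q_h)\ge\Lambda\|q_h\|^2+(4c-\Lambda)(N_hq_h,q_h)-o(1),$$

which proves (28). □

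*4.2 Limit of the discrete inf-sup constant*

**Theorem 7** For the domains and the scheme of Section 2.1, and for every fixed $c>0$ and $k\ge1$,

$$\lim_{h\to0}\lambda_k^h=\min\{4c,\lambda_k\}.\tag{31}$$

In particular, $\beta_h(c)\to\beta$ if and only if $c\ge\beta^2/4$. This condition holds in every such domain when

$$c\ge\frac18-\frac1{4\pi}=0.04542\ldots\tag{32}$$

Proof. Apply the min-max principle to $\Pi_hV$, where $V\subset L^2(\Omega)$ is any fixed space of dimension $k+1$. Proposition 5 gives $\limsup\lambda_k^h\le\lambda_k$.

Next take $V\subset C_c^\infty(\Omega)$ of dimension $k+1$. For $\varphi\in V$, let $p=(-1)^j\varphi$ at the cell centers with abscissa $(j+\frac12)h$. Let $\psi=\frac h2(-1)^j\varphi\,(0,1)^T$ at the vertices with abscissa $jh$. Then $M_hp-\operatorname{Curl}_h\psi=O(h)$ on all edges, so $\|(I-P_h)M_hp\|=O(h)$. Both $\|p\|^2$ and $(N_hp,p)$ tend to $\|\varphi\|^2$. These estimates are uniform on the unit sphere of $V$, so $\limsup\lambda_k^h\le4c$.

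For the lower bound, suppose that along a subsequence

$$\lambda_k^h\to\mu_k<\min\{4c,\lambda_k\}.$$

By (8), $\mu_k<\Lambda$. Let $p_0^h,\dots,p_k^h$ be orthonormal eigenvectors belonging to $\lambda_0^h,\dots,\lambda_k^h$. Passing to a further subsequence, we may assume that $\lambda_j^h\to\mu_j\le\mu_k$ and $p_j^h\rightharpoonup p_j$. Self-adjointness and Proposition 5 give $Sp_j=\mu_jp_j$.

The differences $q_h=p_j^h-\Pi_hp_j$ tend weakly to zero, and

$$(S_h-\mu_j)q_h=(\lambda_j^h-\mu_j)p_j^h-(S_hp_j-\mu_j\Pi_hp_j)\to0$$

strongly. Proposition 6 yields $(\Lambda-\mu_j)\limsup\|q_h\|^2\le0$. Hence $p_j^h\to p_j$ strongly, and $p_0,\dots,p_k$ are orthonormal eigenfunctions of $S$ with eigenvalues at most $\mu_k$. This implies $\lambda_k\le\mu_k$, a contradiction.

Thus (31) holds. The remaining claims follow from $\lambda_1=\beta^2\le\lambda_*$. □

The lower bound is uniform in the parameter. With $c_*=\beta^2/4$, we have $S_h(c)\ge\min\{1,c/c_*\}S_h(c_*)$. Hence there are numbers $\varepsilon_h\to0$, independent of $c$, such that

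$$\beta_h(c)^2\ge(1-\varepsilon_h)\min\{4c,\beta^2\}\qquad\text{for all }c>0.\tag{33}$$

For $c\ge1/4$ the error term can be removed. The proof compares the scheme with the Raviart–Thomas fields used in [12].

**Theorem 8** If $c\ge1/4$, then $(S_hp,p)\ge(Sp,p)$ for every grid function $p$ and every $h=h_0/n$. In particular, $\beta_h(c)\ge\beta$ on every such grid with at least two cells.

Proof. By monotonicity it suffices to take $c=1/4$. With $\sigma=P_hM_hp$, formulas (4), (6) and (7) give

$$(S_hp,p)=\frac{h^2}2\sum_K\sum_{e\subset\partial K}|p_Kn_e-\sigma_e|^2.\tag{34}$$

In each cell, let the first column of $\Sigma$ interpolate $\sigma$ linearly in $x$ between the vertical edges. Let the second column interpolate $\sigma$ linearly in $y$ between the horizontal edges. The normal components are continuous and the divergence vanishes in each cell, so $\Sigma\in Z$. The trapezoidal rule overestimates the integral of a convex function. Therefore (34) is at least $\|pI-\Sigma\|^2$, which is at least $(Sp,p)$ by (7). □

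*4.3 Optimal zone and distributive iteration in a rectangle*

Now let $\Omega$ be a rectangle, and consider pressures with zero mean. Let $\kappa_h(c)$ be the spectral condition number of $S_h$ on this space.

The distributive transformation in [1,4] leads to the diagonal blocks $A_h$ and $B_h^*B_h+ch^2\Delta_h^2$. In the interior, the latter is the operator $ch^2\Delta_h^2-\Delta_{2h}$ studied in [4]. When both blocks are solved exactly, one step of the distributive iteration is as follows.

1. Solve $A_h\vec u=\vec f-B_hp$.
2. Solve $(B_h^*B_h+ch^2\Delta_h^2)w=B_h^*\vec u-4cN_hp$ for $w$ with zero mean.
3. Replace $\vec u$ by $\vec u-B_hw$ and $p$ by $p-\Delta_hw$.

Let $\rho_h(c)$ be the spectral radius of its error operator. Without walls the transformed system is triangular and this iteration is a direct solver, so $\rho_h(c)$ measures the effect of the walls alone.

**Theorem 9** In a rectangle, for every fixed $c>0$,

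$$\lim_{h\to0}\kappa_h(c)=\frac{\max\{1,8c\}}{\min\{4c,\beta^2\}},\qquad \lim_{h\to0}\rho_h(c)=1-\beta^2.\tag{35}$$

The first limit takes its minimal value $\beta^{-2}$ exactly for $\beta^2/4\le c\le1/8$.

Proof. Let $A_h^f$ be the free-slip version of $A_h$, in which the tangential velocity is reflected evenly. Then $0<A_h^f\le A_h$, and hence

$$0<S_h\le S_h^f:=B_h^*(A_h^f)^{-1}B_h+4cN_h.\tag{36}$$

Products of cosines diagonalize $S_h^f$, with the eigenvalues (9). Thus $S_h^f$ obeys the bounds (11), and $S_h^f\to I$ strongly on functions with zero mean.

By (36), $\|S_h\|\le\max\{1,8c\}$. Conversely, $\liminf\|S_h\|\ge\|S\|=1$ by Proposition 5, and $\|S_h\|\ge4c\|N_h\|\to8c$. Together with Theorem 7, this proves the first limit. The statement on its minimum follows because $\beta^2/4<1/8$.

For the iteration, let $e$ be the pressure error. After the first step, the right side in the second step is $-S_he$. The cosine basis gives $B_h^*B_h+ch^2\Delta_h^2=S_h^f(-\Delta_h)$, so the new pressure error is $(I-(S_h^f)^{-1}S_h)e$. The old velocity error plays no role. By (36),

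$$\rho_h(c)=1-\mu_h,\qquad \mu_h=\min_{p\ne0}\frac{(S_hp,p)}{(S_h^fp,p)}.$$

The strong convergence of $S_h$ and $S_h^f$ gives $\limsup\mu_h\le\beta^2$.

Suppose that $\mu_h\to\mu<\beta^2$ along a subsequence, and let $q_h$ be minimizers with $\|q_h\|=1$. Every weak limit $q$ has zero mean and satisfies $Sq=\mu q$. Hence $q_h\rightharpoonup0$, and the construction in Proposition 6 applies, with every $D_\nu$ a quadrant.

Put $\vec w_h=(A_h^f)^{-1}B_hq_h$. By (10),

$$\|\vec w_h\|^2\le\big((-\Delta_h)^{-1}q_h,q_h\big)\to0.$$

Here we used that each fixed cosine coefficient of $q_h$ tends to zero, and that the eigenvalue of $-\Delta_h$ with index $(k_1,k_2)$ is at least a fixed positive multiple of $k_1^2+k_2^2$.

In a quadrant, the form $E$ of Theorem 3, rescaled to the mesh size $h$, is

$$E(p)=\sup_{\vec w}\big[2(B_hp,\vec w)-(A_h^f\vec w,\vec w)\big].$$

Test this supremum in $D_\nu$ with $\chi_\nu\vec w_h$ and sum over $\nu$. By (29),

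$$\sum_\nu E(q^\nu)\ge2(B_hq_h,\vec w_h)-(A_h^f\vec w_h,\vec w_h)-C\big(h\|\vec w_h\|+\|\vec w_h\|^2\big)=(B_hq_h,\vec w_h)-o(1).$$

Now (19) and (30) give $\|\tau_h\|^2\ge\lambda_*(B_hq_h,\vec w_h)-o(1)$. Adding the stabilization term, we obtain

$$(S_hq_h,q_h)\ge\lambda_*(S_h^fq_h,q_h)-o(1).$$

Since $(S_h^fq_h,q_h)\ge\min\{1,4c\}$, it follows that $\mu\ge\lambda_*\ge\beta^2$, a contradiction. Thus $\mu_h\to\beta^2$, and the theorem is proved. □

For the square, Liu's theorem [10] states that $\beta^2=\frac12-\frac1\pi$. With this value, the threshold (32) cannot be lowered, and the optimal zone for the square is

$$\frac18-\frac1{4\pi}\le c\le\frac18.\tag{37}$$

In this zone the condition number tends to $2\pi/(\pi-2)=5.50\ldots$. The value $1/27$ from the smoothing analysis in [4] lies below the zone. The customary values $1/16$ and $1/8$ belong to the optimal zone of every rectangle.

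## 5. Conclusion

For the cell-centered non-staggered scheme in a rectilinear Lipschitz polygon, the squared discrete inf-sup constant converges to $\min\{4c,\beta^2\}$. Walls and corners create no grid modes that lower this limit, and the full stability of the Stokes problem is recovered exactly when $c\ge\beta^2/4$. This threshold is always less than one fifth of the value $1/4$ suggested by the infinite grid. In rectangles, the limiting condition number is optimal for $\beta^2/4\le c\le1/8$, while the limiting factor $1-\beta^2$ of the block distributive iteration does not depend on $c$.

The results concern two dimensions, square cells and the reflection closure of Section 2.1. No rate of convergence in $h$ is claimed. Theorem 9 assumes exact block solves, and does not give the convergence factor of a multigrid cycle with point relaxation.
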